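# A sharp asymptotic cost for constrained nonlinear least squares in multiple precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of refining a solution of an equality-constrained nonlinear least-squares problem to $b$ bits. Evaluating the residual, the constraints, one of their Jacobians, or a weighted sum of their Hessians with absolute error $2^{-q}$ is charged $q^2$, in accordance with the weighted effort of Orban and Siqueira (2019). If second derivatives are Lipschitz continuous, a variant of their method, started close enough to a KKT point satisfying a second-order sufficient condition, has effort at most $\frac{23}{4}b^2+O(b)$. No constraint qualification is needed. The variant triples the precision at each stage, whereas doubling it costs $6b^2+O(b)$. Our main result is that the constant $23/4$ cannot be improved under these assumptions. For each $n\ge1152$, we construct a random problem in $3n+1$ variables, whose distribution does not depend on $b$. On it, any algorithm that queries within unit distance of the starting point and spends at most $(23/4-\eta)b^2$, with $\eta>0$, succeeds with probability $O(b^{-3})$. The bound covers randomized algorithms and holds for independent, uniformly distributed evaluation errors. Without constraints, the sharp constant is $23/8$.

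**Keywords:** Constrained nonlinear least squares, multiple precision, regularization, lower complexity bound, average-case complexity

## 1 Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=\tfrac12\|F(x)\|^2\quad\text{subject to } c(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^p$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous second derivatives. Orban and Siqueira (2019) solve (1) by a regularized Newton method whose fast local convergence does not depend on a constraint qualification. To reach high accuracy, they run it in 32, 64 and 128 bits in succession. They count the evaluations of $F$, $c$ and their first and second derivatives, and weight the three formats by 1, 4 and 16. In their Tables 3 and 4, the best runs cost about as much as 20 and 28 evaluations in the widest format. They leave more elaborate strategies for future research.

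We determine how far any strategy can go in this measure when the target accuracy $2^{-b}$ tends to zero. One expects to evaluate $F$, $c$ and both Jacobians once with $b$ bits, at a cost of $4b^2$. Doubling the precision at each Newton step, with Hessians in half the current precision, costs about $6b^2$. The exact constant is $23/4$.

Theorem 1 attains this constant from a sufficiently accurate primal-dual starting point, under second-order sufficiency and without a constraint qualification. Each stage takes two steps with one matrix. It evaluates $F$ and $c$ only before the first step, and carries their values to the second by the trapezoidal rule.

Theorem 2 is the matching lower bound, in a sufficiently large fixed dimension. It covers every algorithm that obtains its information from evaluations within unit distance of the starting point. The algorithm may adapt its points and precisions, use randomness, and keep unlimited memory. The bound holds with high probability on a random problem with independent constraint gradients, and with random evaluation errors. Hence degenerate constraints add nothing to the optimal leading constant.

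### Related research

Brent (1976a,b) compares zero-finding methods in one variable through their *asymptotic constant*, the total cost divided by that of one evaluation in full precision. He computes this constant for discrete Newton, secant and interpolation methods. His third-order iteration for inverse square roots already uses precisions in the ratios $1:\frac23:\frac13$. Our lower bound concerns the same kind of constant, for all algorithms at once. Plaskota (1996) develops a general theory of information whose cost depends on its precision.

Gratton and Toint (2018) motivate the quadratic cost by energy consumption and propose a trust-region method with dynamic accuracy. Kelley (2022) and Brisebarre et al. (2026) analyze Newton's method in mixed precision. These works study particular methods. We know of no published sharp cost for (1).

Wright (1998) introduces stabilized SQP and studies its behavior under rounding errors. Fernández and Solodov (2010) and Arreckx and Orban (2018) obtain fast local convergence without a constraint qualification. Our Lemma 1 is an inexact version of the estimate behind such results. Taking two steps with one matrix is classical (Traub, 1964), and Weerakoon and Fernando (2000) use the trapezoidal rule to derive a third-order Newton method.

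The lower bound borrows two ideas. Perturbations that preserve past observations appear in Brent et al. (1973), and directions orthogonal to past queries appear in Nemirovski and Yudin (1983). The additional work here is to account for the way in which an accurate Jacobian can replace an accurate value of the residual or constraints.

### Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm and the norms it induces, and $D^j$ for the $j$-th derivative. We write $A(x)=DF(x)$ and $B(x)=Dc(x)$.

## 2 Regularized least squares in multiple precision

An algorithm receives a starting point $x_0$ and an integer $b$. A *query* specifies a point $z$ with $\|z-x_0\|\le1$, an integer *precision* $q\ge1$, and one of the six quantities

$$F(z),\quad c(z),\qquad A(z),\quad B(z),\qquad \sum_i v_i\nabla^2F_i(z),\quad \sum_i v_i\nabla^2c_i(z).$$

The weight vector $v$ is chosen by the algorithm and satisfies $\|v\|\le1$. Other weights are handled by scaling. We speak of value, Jacobian and Hessian queries.

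Each entry of the answer has an error of at most $2^{-q}$. The *effort* $W$ is the sum of $q^2$ over all queries, and other computations are free. The algorithm *succeeds* if its output is within $2^{-b}$ of the solution $x^*$.

As in Orban and Siqueira (2019), we treat the residual $r$ as a variable. With $w=(x,r,y)$, define

$$G(w)=\begin{bmatrix}A(x)^Tr-B(x)^Ty\\F(x)-r\\c(x)\end{bmatrix},\qquad K(w,\delta)=\begin{bmatrix}H(w)&A(x)^T&B(x)^T\\A(x)&-I&\\B(x)&&-\delta I\end{bmatrix},$$

where $H(w)=\sum_i r_i\nabla^2F_i(x)-\sum_i y_i\nabla^2c_i(x)$. If $J=\operatorname{diag}(I,I,-I)$, the Jacobian of $G$ is $K(w,0)J$. Given approximations $\tilde K$ and $\tilde G$, a step solves

$$\tilde KJ\,\Delta w=-\tilde G.\tag{2}$$

### 2.1 Algorithm

Algorithm 2.1 takes two integer parameters: the number $s_0<b$ of correct bits in the starting point, and a number $g_0$ of guard bits.

**Algorithm 2.1** Precision tripling

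**Require:** $w=w_0$, $b$, $s_0$, $g_0$

1. Set $b_0=b$ and $b_{j+1}=\lceil b_j/3\rceil+g_0$, up to the first index $j_0$ with $b_{j_0}\le s_0$.
2. For $j=j_0,\dots,1$, set $s=b_j$ and $\delta=2^{-s}$, and perform steps 3–6.
3. At $w$, evaluate $F$ and $c$ with precision $3s$, $A$ and $B$ with precision $2s$, and the two sums in $H(w)$ with precision $s$. Form $\tilde K\approx K(w,\delta)$ and $\tilde G\approx G(w)$ from the answers.
4. Solve (2) and set $w'=w+\Delta w$.
5. Evaluate $\tilde A'\approx A(x')$ and $\tilde B'\approx B(x')$ with precision $3s$. Form $\tilde G'\approx G(w')$ from these matrices and from
$$\tilde F'=\tilde F+\tfrac12(\tilde A+\tilde A')\Delta x,\qquad \tilde c'=\tilde c+\tfrac12(\tilde B+\tilde B')\Delta x.\tag{3}$$
6. Solve $\tilde KJ\,\Delta w'=-\tilde G'$ and replace $w$ by $w'+\Delta w'$.
7. After the last stage, return $w$.

## 3 Local convergence

We work under two assumptions.

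**Assumption 1** *The second derivatives of $F$ and $c$ exist and are Lipschitz continuous near $x^*$.*

**Assumption 2** *There is $w^*=(x^*,F(x^*),y^*)$ such that $G(w^*)=0$ and $H(w^*)+A(x^*)^TA(x^*)$ is positive definite on $\operatorname{Null}(B(x^*))$.*

Let $\mathcal N=\{0\}\times\{0\}\times\operatorname{Null}(B(x^*)^T)$. The zeros of $G$ with first component $x^*$ form the set $\mathcal S=w^*+\mathcal N$. We first estimate one inexact step.

**Lemma 1** *Under Assumptions 1 and 2, there is a neighborhood $\mathcal U$ of $w^*$ with the following property. Fix $C>0$. Let $\bar w\in\mathcal S\cap\mathcal U$ and $0<\varepsilon\le\delta$, and suppose that*

$$\|w-\bar w\|\le C\varepsilon,\qquad\|\tilde K-K(\bar w,\delta)\|\le C\delta,\qquad\|\tilde G-G(w)\|\le C\delta\varepsilon.$$

*Suppose also that the last diagonal block of $\tilde K$ is within $\delta/2$ of $-\delta I$. If $\delta$ is small enough, then $\tilde K$ is nonsingular and the solution of (2) satisfies*

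$$\|w+\Delta w-\bar w\|=O(\varepsilon),\qquad\operatorname{dist}(w+\Delta w,\mathcal S)=O(\delta\varepsilon).$$

**Proof.** The symmetric matrix $K(\bar w,\delta)$ acts as $-\delta I$ on $\mathcal N$, so it leaves $\mathcal N^\perp$ invariant. A null vector $(d_x,d_r,d_y)$ of $K(w^*,0)$ satisfies $d_r=Ad_x$, $Bd_x=0$ and $d_x^T(H+A^TA)d_x=0$. By Assumption 2, $d_x=0$, and the vector lies in $\mathcal N$. Therefore the restriction of $K(\bar w,\delta)$ to $\mathcal N^\perp$ has a uniformly bounded inverse when $\mathcal U$ and $\delta$ are small.

Let $\tilde K(d_1+d_2)=h$, with $d_1\in\mathcal N^\perp$ and $d_2\in\mathcal N$. Projection on the two subspaces gives

$$\|d_1\|=O\big(\|h\|+\delta\|d_1\|+\delta\|d_2\|\big),\qquad\tfrac12\delta\|d_2\|\le\|h\|+C\delta\|d_1\|.$$

For small $\delta$, it follows that $\|d_1\|=O(\|h\|)$ and $\|d_2\|=O(\|h\|/\delta)$. In particular, $\tilde K$ is nonsingular.

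Now take $d_1+d_2=J(w+\Delta w-\bar w)$. Since $G(w)=K(\bar w,0)J(w-\bar w)+O(\varepsilon^2)$, we have $h=\tilde KJ(w-\bar w)-\tilde G=O(\delta\varepsilon)$. The result follows because $\operatorname{dist}(w+\Delta w,\mathcal S)=\|d_1\|$. □

**Theorem 1** *Let Assumptions 1 and 2 hold. There are integers $g_0$ and $\bar s$ such that, if $b>s_0\ge\bar s$ and $\|w_0-w^*\|\le2^{-s_0}$, Algorithm 2.1 returns $w$ with $\operatorname{dist}(w,\mathcal S)\le2^{-b}$, for all evaluation errors within the tolerances. Its effort is at most $\frac{23}{4}b^2+O(b)$, and at most $\frac{23}{8}b^2+O(b)$ if there are no constraints.*

**Proof.** Suppose that a stage starts near $w^*$ with $\operatorname{dist}(w,\mathcal S)\le\delta$. Apply Lemma 1 with $\varepsilon=\delta$ and with $\bar w$ the projection of $w$ on $\mathcal S$. This gives $\Delta w=O(\delta)$ and $\operatorname{dist}(w',\mathcal S)=O(\delta^2)$.

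By Assumption 1, the trapezoidal rule for $\int_0^1A(x+t\Delta x)\Delta x\,dt$ has error $O(\|\Delta x\|^3)$, and likewise for $B$. The evaluation errors contribute $O(\delta^3+\delta^2\|\Delta x\|)$ to (3). Thus $\tilde G'-G(w')=O(\delta^3)$.

The projection $\bar w'$ of $w'$ on $\mathcal S$ is within $O(\delta)$ of $\bar w$, so $\tilde K-K(\bar w',\delta)=O(\delta)$. We apply Lemma 1 again, with $\varepsilon=\delta^2$. For some constant $\Gamma$, the stage moves $w$ by at most $\Gamma\delta$ and ends within $\Gamma\delta^3$ of $\mathcal S$.

Choose $g_0\ge0$ with $8^{g_0}\ge\Gamma$, so that $\Gamma2^{-3b_j}\le2^{-b_{j-1}}$. If $\bar s\ge6(g_0+1)$, then $b_{j+1}\le b_j/2$ for $j<j_0$, and $b_{j_0}>s_0/3$. The total displacement is therefore $O(2^{-s_0/3})$. For large $\bar s$, Lemma 1 applies at every stage, and the accuracy claim follows by induction.

A stage costs $2(9+4+1+9)s^2=46s^2$. Since $b_j\le b/3^j+\frac32(g_0+1)$, the total is at most $46b^2/8+O(b)$. Without constraints, half of the queries disappear. □

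One step per stage, with precision $2s$ for values and Jacobians and $s$ for Hessians, doubles the accuracy by Lemma 1. Its effort is $18b^2\sum_{j\ge1}4^{-j}+O(b)=6b^2+O(b)$.

Lemma 1 also allows each solve to have a backward error of $\delta/2$ in the matrix. In Algorithm 2.1, the factorizations therefore need to be accurate to only $b/3+O(1)$ bits.

## 4 Lower bound

### 4.1 A random problem

Fix $n\ge1152$ and $0<\tau\le1/100$. Let $\beta\ge0$ be a smooth function supported in $[-1,1]^n$ with $\sum_{\zeta\in\mathbb Z^n}\beta(x-\zeta)=1$. Define $\Phi:\mathbb R^n\to\mathbb R^{n+1}$ by $\Phi(x)=(x,1)+P(x)$, where

$$P(x)=\gamma\,\pi_0(x)+\gamma\sum_{s=0}^\infty\frac{8^{-s}}{(s+1)^2}\sum_{\zeta\in\mathbb Z^n}\beta(2^sx-\zeta)\,\pi_{s,\zeta}(2^sx-\zeta).\tag{4}$$

Here $\pi_0$ is an affine map and each $\pi_{s,\zeta}$ is a polynomial map of degree at most two. Their monomial coefficients are independent and uniform on $[-1,1]$. We call any sequence of coefficients in $[-1,1]$ *admissible*.

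The series converges uniformly together with its first three derivatives. We fix $\gamma>0$ so small that, for all admissible coefficients, $\|P(0)\|\le\tau$ and $\|D^jP(x)\|\le\tau$ for $j=1,2,3$ and all $x$.

For $F=\Phi$, the objective is coercive and $\|\nabla f(x)-x\|\le3\tau(1+\|x\|)$. Moreover,

$$\|\nabla^2f(x)-I\|\le2\tau+\tau^2+(\sqrt2+2\tau)\tau\le\tfrac1{10}\qquad(\|x\|\le1).\tag{5}$$

Hence $f$ has a unique stationary point $x^*$, which is its minimizer, and $\|x^*\|\le4\tau$. The *unconstrained random problem* is to find $x^*$ starting from $x_0=0$.

The *constrained random problem* uses two independent copies $\Phi_1$ and $\Phi_2$:

$$\underset{(x_1,x_2,x_3)\in\mathbb R^{n}\times\mathbb R^n\times\mathbb R^{n+1}}{\text{minimize}}\ \tfrac12\|(\Phi_1(x_1),x_3)\|^2\quad\text{subject to }\Phi_2(x_2)-x_3=0.\tag{6}$$

Its starting point is the solution obtained when both copies of $P$ vanish. The constraint gradients are independent, and Assumption 2 follows from (5) after eliminating $x_3$.

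In both problems, each entry of an answer of precision $q$ carries an independent error, uniform on $[-2^{-q},2^{-q}]$.

**Theorem 2** *Fix the distribution above, with $n\ge1152$, and let $\eta>0$. There is a constant $C_\eta$ such that, for every $b\ge1$ and every algorithm in the model of Section 2, possibly randomized,*

1. *on the unconstrained random problem, $\Pr[\text{success and }W\le(\frac{23}8-\eta)b^2]\le C_\eta b^{-3}$;*
2. *on the constrained random problem, $\Pr[\text{success and }W\le(\frac{23}4-\eta)b^2]\le C_\eta b^{-3}$.*

These probabilities are summable. By the Borel–Cantelli lemma, an algorithm run on one random problem for every $b$ almost surely succeeds within the smaller budget only finitely often.

For small $\tau$, Theorem 1 applies to every realization with the same $w_0$, $s_0$ and $g_0$. Indeed, $\mathcal N=\{0\}$ and the derivative bounds are uniform. In addition, $w^*$ and $K(w^*,0)$ are within $O(\tau)$ of their values for $P=0$, where the matrix is nonsingular. The two theorems therefore match on the same problems.

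We prove the first part of Theorem 2 and deduce the second at the end. We attach to each query a level, which bounds the accuracy available when it is made. Reaching a level forces certain earlier queries, and we add up their costs by induction.

### 4.2 Directions and levels

From now on $F=\Phi$. By conditioning on its random choices, we may assume that the algorithm is deterministic. We stop it before its effort exceeds $3b^2$ and project its output on the unit ball. Throughout, $b$ is large, and constants do not depend on the algorithm.

Fix $\epsilon\in(0,1)$ with $26\epsilon^2<\eta$, and put

$$a_0=\lceil\epsilon b\rceil,\qquad N=\lceil1200/\epsilon^2\rceil,\qquad M=1150.$$

A query is *major* if its precision is at least $a_0/20$. There are at most $N$ major queries. We number them in order and denote their points and precisions by $z_j$ and $q_j$. The *steps* are the major queries followed by the output, whose point receives the next index.

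At step $t$, choose a unit vector $d_t\in\mathbb R^n$, by a fixed measurable rule, orthogonal to the following vectors:

- $z_j-z_t$, for each value or Jacobian query $j$ among the $M$ most precise earlier major queries;
- the first $n$ components of the weights of each Hessian query among those $M$;
- the first $n$ components of $\tilde F_i+\tilde A_k(z_k-z_i)$, where $\tilde F_i$ and $\tilde A_k$ answer the most precise earlier major value and Jacobian queries, if both exist.

Ties are broken by index. There are at most $M+1<n$ conditions, and $d_t$ depends only on answers received before step $t$. Put

$$\xi_t=|d_t^T(x^*-z_t)|\le\|x^*-z_t\|.$$

Let $\theta_t=b^{-\kappa_t}$, where the constants $0=\kappa_0<\kappa_1<\dots<\kappa_{N+1}$ are chosen in Section 4.3. The *level* $a_t$ is the least integer $a\ge a_{t-1}$ such that $\xi_t>\theta_t2^{-a-1}$, or $+\infty$ if there is none.

If the algorithm succeeds, the level of its output is at least

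$$L_{\max}:=\lfloor b+\log_2\theta_{N+1}\rfloor=b-O(\log b).$$

For a successful run and an integer $L\le L_{\max}$, let $S(L)$ be the set of major queries of level less than $L$. If $L>a_0$, let $\nu$ be the first step with $a_\nu\ge L$. Then $S(L)=\{1,\dots,\nu-1\}$, and

$$\xi_\nu\le\theta_\nu2^{-L},\qquad\xi_j>\theta_{\nu-1}2^{-a_j-1}\quad(j\in S(L)).\tag{7}$$

We abbreviate $d=d_\nu$, $\hat d=(d,0)$, $e=(0,\dots,0,1)\in\mathbb R^{n+1}$ and $\mu=\theta_{\nu-1}/b$. For $j\in S(L)$, any real $a$ and $b\ge2(N+3)$, (7) gives

$$\xi_j\le(N+3)\mu2^{-a}\quad\Longrightarrow\quad a_j\ge a.\tag{8}$$

Suppose that at most $M$ queries in $S(L)$ have precision at least some threshold. By construction, every value or Jacobian query $j$ among them satisfies

$$d_t^Tz_j=d_t^Tz_t\qquad(j\le t\le\nu),\tag{9}$$

and every Hessian query among them has weights orthogonal to $\hat d$.

### 4.3 Undetected perturbations

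At step $\nu$, we write $X\lesssim Y$ if $X\le b^\kappa Y$ for large $b$, with an exponent $\kappa$ that depends only on $\kappa_{\nu-1}$. Only finitely many such estimates occur below, so one exponent $\kappa\ge\kappa_{\nu-1}$ serves for all of them. We define $\kappa_\nu=2\kappa+11$. Note that $1/\mu\lesssim1$.

A query at $z$ *exposes* the coefficients of all $\pi_{s,\zeta}$ with $\|\zeta-2^sz\|\le8\sqrt n(N+2)$. The coefficients of $\pi_0$ are exposed from the start, and we assign them the scale $s=0$. Answers depend only on exposed coefficients and on the errors.

A *test function* for a pair $(\nu,L)$ is an expression $V$ of the form (4), with finitely many nonzero coefficients, determined by the answers received before step $\nu$. Put $f_\lambda=\frac12\|F+\lambda V\|^2$. We call $V$ a *witness* if it has three properties:

- **(W1)** Its coefficients are $\lesssim1$ in modulus. The nonzero ones have been exposed before step $\nu$ and have scale $s\le b$.
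- **(W2)** For every earlier query, major or not, adding $V$ to $F$ changes the exact answer by $\lesssim2^{-q}$, where $q$ is the precision of the query.
- **(W3)** There is $\sigma$ with $2^{-L}\lesssim|\sigma|$ such that $\|\nabla f_\lambda(x^*)-\lambda\sigma d_\nu\|\le|\lambda\sigma|/4$ for all $|\lambda|\le1$.

A small multiple of a witness moves the solution while remaining compatible with the answers. The next lemma shows that the algorithm is then unlikely to have located the solution.

**Lemma 2** *Suppose that a list of $O(b)$ test functions is attached to each pair of positive integers $\nu\le N+1$ and $L\le b$. With probability $1-O(b^{-3})$, no pair with $\xi_\nu\le\theta_\nu2^{-L}$ has a witness in its list.*

**Proof.** At most $3b^2$ queries are made, so $O(b^3)$ coefficients of scale at most $b$ are exposed. When first exposed, each is uniform and independent of the past. There are $O(b^2)$ error entries. Hence, with probability $1-O(b^{-3})$, all those coefficients, and all errors divided by their tolerances, have modulus at most $1-b^{-6}$. Call this event $\mathcal E$.

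Fix $\nu$, $L$ and a listed $V$, and let $\hat V=b^{-\kappa-6}V$. Suppose that $\mathcal E$ occurs and that $V$ is a witness. By (W1) and (W2),

(i) for $|\lambda|\le1$, the function $F+\lambda\hat V$ has admissible coefficients and is consistent with all answers before step $\nu$.

Let $x_\lambda$ be the corresponding minimizer. The gradient of the perturbed objective at $x^*$ equals $Q(x^*-x_\lambda)$, where $Q$ is an average of its Hessians. By (5), $\|Q^{-1}-I\|\le1/9$. Since $1-\frac14-\frac19\cdot\frac54>\frac12$, property (W3) gives

(ii) $|d_\nu^T(x_\lambda-x^*)|\ge\frac12|\lambda|\,b^{-2\kappa-6}2^{-L}$ for $|\lambda|\le1$.

It remains to bound the probability that (i), (ii) and $\xi_\nu\le\theta_\nu2^{-L}$ hold together. Condition on the answers before step $\nu$, which fixes $\hat V$, $z_\nu$ and $d_\nu$. Because the errors are uniform, the likelihood of those answers is constant on the convex set of consistent coefficient sequences, and zero elsewhere. The conditional law of the coefficients is thus the original law restricted to that set.

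Condition further on the line parallel to $\hat V$ that contains the coefficient sequence. Only finitely many coordinates vary along it, and the resulting law is uniform on a segment. Measure length on this segment in units of $\hat V$.

Suppose that two points at distance $\lambda\le1$ both satisfy the three conditions. Then

$$\tfrac12\lambda\,b^{-2\kappa-6}2^{-L}\le2\theta_\nu2^{-L},$$

so $\lambda\le4b^{-5}$. Such points therefore have measure at most $4b^{-5}$ in each unit interval. If one exists, the segment has length at least 2 by (i). The conditional probability is consequently at most $6b^{-5}$. A union bound over the $O(b^2)$ test functions completes the proof. □

Our test functions have the form $V=\varphi v$, with $\varphi$ scalar and $v\in\{\hat d,e\}$. Since $\nabla f(x^*)=0$,

$$\nabla f_\lambda(x^*)=\lambda\big[\varphi\,A^Tv+(v^TF+\lambda\varphi)\nabla\varphi\big],\tag{10}$$

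where all functions are evaluated at $x^*$. We check (W3) using (10) and the bounds

$$\|A^T\hat d-d\|\le\tau,\qquad\|A^Te\|\le\tau,\qquad|e^TF-1|\le2\tau.$$

The test functions are localized as follows.

**Lemma 3** *Let $Z\subseteq\{z_1,\dots,z_{\nu-1}\}$ and $2^{-3b/4}\le R\le1$. There is a smooth function $\chi=\chi_{Z,R}$, determined by $Z$, $R$ and the query points, such that*

1. *$\chi=1$ near every $x$ with $\operatorname{dist}(x,Z)\le R$, and $\chi=0$ near every $x$ with $\operatorname{dist}(x,Z)\ge(N+2)R$;*
2. *$\chi$ is identically 0 or identically 1 near each of $z_1,\dots,z_{\nu-1}$;*
3. *if a polynomial map $\pi$ of degree at most two satisfies $\|D^j\pi\|\lesssim R^{3-j}$ on $Z$ for $j=0,1,2$, then $\chi\pi$ satisfies the same bounds everywhere and has property (W1).*

**Proof.** If $Z$ is empty, take $\chi=0$. Otherwise, one of the intervals $[jR,(j+1)R)$, $1\le j\le N+1$, contains none of the distances from $z_1,\dots,z_{\nu-1}$ to $Z$. Let $\varrho$ be the midpoint of the first such interval.

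Choose $s$ with $R/8<\sqrt n\,2^{-s}\le R/4$, so that $0\le s\le b$. Let $\chi$ be the sum of $\beta(2^sx-\zeta)$ over all $\zeta$ with $\operatorname{dist}(2^{-s}\zeta,Z)\le\varrho$. Then $\chi=1$ where the distance to $Z$ is at most $\varrho-R/4$, and $\chi=0$ where it exceeds $\varrho+R/4$. This proves the first two claims.

All pairs $(s,\zeta)$ used are exposed. The polynomial $y\mapsto\pi(2^{-s}(\zeta+y))$ has coefficients $\lesssim R^3$, and $R^3\lesssim\gamma8^{-s}/(s+1)^2$. This gives (W1). The derivative bounds follow from $\|D^j\chi\|=O(R^{-j})$. □

### 4.4 Unavoidable queries

We apply Lemma 2 to the test functions (11)–(14) below. For given $(\nu,L)$, they depend on the past answers and on a few parameters: an integer $a\le b$ in (13), and in (14) an integer $u\le b$, an index $t\le N$ and a choice between two formulas. We list all $O(b)$ possibilities, and take $V=0$ whenever a formula is undefined.

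For the rest of the analysis, we consider a successful run on which the conclusion of Lemma 2 holds. By (7), none of these functions is a witness.

**Lemma 4** *Let $a_0<L\le L_{\max}$, and suppose that at most $M$ queries in $S(L)$ have precision at least $L$. Then $S(L)$ contains a value query $i$ and a Jacobian query $k$ such that*

$$q_i\ge L,\qquad\|z_i-x^*\|\le\mu2^{-L/3},\qquad a_i\ge L/3,$$

$$q_k\ge L,\qquad\|z_k-x^*\|\le\mu2^{-L/2},\qquad a_k\ge L/2.$$

**Proof.** Let $Z$ consist of the points of the value queries in $S(L)$ with precision at least $L$. With $R=\mu2^{-L/3}/(N+2)$, take

$$V=2^{-L}(1-\chi_{Z,R})\,\hat d.\tag{11}$$

Lemma 3 gives (W1) and shows that $V$ and its first two derivatives are $\lesssim2^{-L/3}$. This proves (W2) for queries that are not major. Near each major query, $V$ is constant and has norm at most $2^{-L}$, and it vanishes on $Z$. Hence (W2) holds.

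If $\operatorname{dist}(x^*,Z)>\mu2^{-L/3}$, then $V=2^{-L}\hat d$ near $x^*$, and (10) gives (W3) with $\sigma=2^{-L}$. Since $V$ is not a witness, the query $i$ exists.

Next let $Z$ consist of the points of the Jacobian queries in $S(L)$ with precision at least $L$. With $R=\mu2^{-L/2}/(N+2)$, take

$$V=\varphi e,\qquad\varphi(x)=2^{-L}\,d^T(x-z_\nu)\,(1-\chi_{Z,R}(x)).\tag{12}$$

By (9), the affine factor vanishes on $Z$. Lemma 3 therefore gives (W1), and also (W2) for queries that are not major.

Near each major query, $V$ is affine, with value and derivative $O(2^{-L})$. At a value query of precision at least $L$, its value is zero by (9). At a Jacobian query of precision at least $L$, its derivative is zero because $\chi=1$ nearby. Hence (W2) holds.

If $\operatorname{dist}(x^*,Z)>\mu2^{-L/2}$, then $\nabla\varphi(x^*)=2^{-L}d$ and $|\varphi(x^*)|=2^{-L}\xi_\nu=o(2^{-L})$. Again (W3) would hold, so the query $k$ exists. The bounds on the levels follow from (8). □

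Call a query in $S(L)$ *significant* if its precision is at least $L/20$. Call $L\in(a_0,L_{\max}]$ *regular* if $S(L)$ contains at most $M$ significant queries and at most two queries of precision at least $L$.

For regular $L$, the queries $i$ and $k$ of Lemma 4 are the only two of precision at least $L$. Identity (9) applies to all significant value and Jacobian queries. Every earlier query that is not significant, major or not, has precision less than $L/20$.

The next lemma describes the curvature information needed to use the Jacobian at $z_k$.

**Lemma 5** *Let $L$ be regular and $a:=a_k\le7L/10$. Then $S(L)$ contains a query $h$ that is either*

1. *a Hessian query with $q_h\ge L-a$ and $a_h\ge L-a$, or*
2. *a Jacobian query with $h>k$ and $q_h\ge2(L-a)$.*

**Proof.** Put $g=L-a\in[3L/10,L/2]$ and $R=\mu2^{-g}$. Take

$$V=\varphi e,\qquad\varphi(x)=2^{-g}\,\chi_{\{z_k\},R}(x)\;d^T(x-z_k)\;d_k^T(x-z_k).\tag{13}$$

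Lemma 3 gives (W1) and $\|D^jV\|\lesssim2^{-(3-j)g}$ for $j\le2$.

Since $\|z_k-x^*\|\le R$, we have $\chi=1$ near $x^*$. By (9), $|d^T(x^*-z_k)|=\xi_\nu$, and (7) gives $\xi_\nu/\xi_k\lesssim2^{-g}$. Let $\sigma=2^{-g}d_k^T(x^*-z_k)$. Then

$$2^{-L}\lesssim|\sigma|,\qquad\nabla\varphi(x^*)=\sigma d+o(|\sigma|),\qquad\varphi(x^*)=o(|\sigma|).$$

Thus (W3) holds, and (W2) must fail at some query $h$. The derivative bounds force $q_h\ge g$, so $h$ is significant.

If $h$ is a Hessian query, $V$ does not vanish identically near $z_h$. Then $\|z_h-x^*\|\le(N+3)R$, and (8) gives $a_h\ge g$.

Otherwise, (9) gives $d^T(z_h-z_k)=0$, so $V(z_h)=0$ and $h$ is a Jacobian query. If $h\le k$, the second affine factor in (13) also vanishes at $z_h$, and so does $DV(z_h)$. Hence $h>k$. Finally, $\|DV\|\lesssim2^{-2g}$ forces $q_h\ge2g$. □

The last lemma describes the information needed to carry the value at $z_i$ to the solution. In Algorithm 2.1, formula (3) performs this task.

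**Lemma 6** *Let $L$ be regular and let $k'<k$ be a major query. There is an index $t$ with $k'\le t\le\max(i,k')$ and $u:=a_t\ge L/3$ such that, if $u\le19L/40$, at least one of the following holds:*

1. *$S(L)$ contains a value or Jacobian query $j\ge t$, other than $i$, $k$ and $k'$, with $q_j\ge2(L-2u)$;*
2. *$t=k'$, and some Jacobian query $j\le k'$ has $q_j\ge L-u$.*

**Proof.** For $j\in S(L)$, put

$$\alpha_j=\frac{d_j^T(z_i-x^*)}{d_j^T(z_j-x^*)}.$$

By (9), $\alpha_j=1$ for $j\ge i$. Let $t$ be the first index $j\ge k'$ with $|\alpha_j|\ge j/N$. Then $t\le\max(i,k')$ and $\xi_t\le N\|z_i-x^*\|$, so (8) gives $u\ge L/3$.

Assume $u\le19L/40$, and put $g=L-2u\in[L/20,L/3]$. For $j\le t$, Lemma 4 and (7) give

$$\|z_k-x^*\|/\xi_j\lesssim2^{u-L/2}\le2^{-L/40},$$

so this ratio tends to zero. Consequently, the affine functions

$$\ell_j(x)=\frac{d_j^T(x-z_k)}{d_j^T(z_j-z_k)}\qquad(j\le t)$$

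are well defined. They satisfy $\|\nabla\ell_j\|\lesssim2^u$ and $\ell_j(z_i)=(\alpha_j+o(1))/(1+o(1))$.

Set $\ell=\ell_t$ if $t=k'$, and $\ell=\ell_t-\ell_{t-1}$ if $t>k'$. In the latter case, $|\alpha_{t-1}|<(t-1)/N$. In both cases,

$$\ell(z_k)=0,\qquad|\ell(z_i)|\ge\frac1{2N},\qquad\|\nabla\ell\|\lesssim2^u.$$

With $R=2^{-g}$, take

$$V=\varphi\hat d,\qquad\varphi(x)=2^{-L}\Big(1-\chi_{\{z_k\},R}(x)\,\frac{\ell(x)^2}{\ell(z_i)^2}\Big).\tag{14}$$

Lemma 3 gives (W1). Because $3g\le L$, it also gives $\|D^jV\|\lesssim2^{-(3-j)g}$ for $j\le2$. Both $x^*$ and $z_i$ lie within $R$ of $z_k$, so $\chi=1$ near them.

We now check (W3). Since $|\ell(x^*)|\lesssim2^{u-L/2}$,

$$\varphi(x^*)=2^{-L}(1-o(1)),\qquad\|\nabla\varphi(x^*)\|\lesssim2^{-g-L/2}.$$

By Lemma 4 and Taylor's theorem, $F(x^*)=\tilde F_i+\tilde A_k(z_k-z_i)+O(2^{-L/2})$. The third condition defining $d$ then gives $\hat d^TF(x^*)=O(2^{-L/2})$. The second term in the bracket of (10) is therefore $\lesssim2^{-L-g}$, and (W3) holds with $\sigma=2^{-L}$.

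Hence (W2) fails at some query $j$. Its precision is at least $g$, so it is significant. It is not a Hessian query, because the weights of those are orthogonal to $\hat d$. Thus $q_j\ge2g$. Since $V(z_i)=0$ and $DV(z_k)=0$, we have $j\notin\{i,k\}$, and hence $q_j<L$.

Suppose $t>k'$. If $j<t$, then (9) gives $\ell_t(z_j)=\ell_{t-1}(z_j)=1$, so $\ell(z_j)=0$. Then $\|V(z_j)\|=2^{-L}$ and $DV(z_j)=0$, and (W2) would hold at $j$. Therefore $j\ge t$, which is the first alternative.

Suppose $t=k'$. If $j>k'$, the first alternative holds. If $j\le k'$, then $\ell(z_j)=1$. As $\chi$ is constant near $z_j$, we obtain $\|V(z_j)\|\lesssim2^{-L}$ and $\|DV(z_j)\|\lesssim2^{u-L}$. The failure of (W2) then gives the second alternative. □

### 4.5 Total effort

For integers $0\le L\le L_{\max}$, define the truncated effort

$$T(L)=\sum_{j\in S(L)}\min(q_j,L)^2.$$

**Lemma 7** *For every integer $0\le L\le L_{\max}$, we have $T(L)\ge\frac{23}8(L^2-9a_0^2)$.*

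**Proof.** We argue by induction. The claim is trivial for $L\le3a_0$, so let $L>3a_0$. If $L$ is not regular, then $T(L)\ge\min(M/400,3)L^2=\frac{23}8L^2$. We may thus assume that $L$ is regular. Lemma 4 then applies at every integer level in $[L/3,L]$.

From here on, divide all levels and precisions by $L$. It suffices to find $l<1$, with $lL$ a nonnegative integer, such that

$$E:=\tfrac{23}8l^2+\frac{T(L)-T(lL)}{L^2}\ge\tfrac{23}8.$$

Every query in $S(L)$ makes a nonnegative contribution to the fraction. If its precision is at least $q$, where $0\le q\le1$, it contributes at least $q^2-l^2$. If in addition its level is at least $l$, it contributes at least $q^2$.

Let $i$ and $k$ be as in Lemma 4, and $a=a_k\in[\frac12,1)$. If $a>\frac7{10}$, take $l=a$. The queries $k$ and $i$ contribute at least $1$ and $1-a^2$, so $E\ge2+\frac{15}8a^2>\frac{23}8$.

Assume now that $a\le\frac7{10}$. Lemma 4 at level $a$ provides a Jacobian query $k'<k$ with $q_{k'}\ge a$ and $a_{k'}\ge a/2$. Take $t$ and $u$ from Lemma 6, and set

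$$s=\min(a_i,u),\qquad l=\min(s,1-a).$$

Then $u\ge a/2$ and $s\ge\frac13$. If $t>k'$, then $t\le i$ and hence $s=u$.

Lemma 4 at level $s$ provides a value query $i'$ of precision at least $s$ and level less than $s$. If $t=k'$, Lemma 4 at level $u$ also provides a Jacobian query $k''$ of precision at least $u$ and level less than $u$. Both precede $t$. Together with the query $h$ of Lemma 5, we have the following distinct queries.

| Query | Contribution, at least |
|---|---|
| $i$ and $k$ | $1$ each |
| $h$ | $(1-a)^2$ |
| $i'$ | $s^2-l^2$ |
| $k'$, if $t>k'$ | $a^2-l^2$ |
| $k'$ and $k''$ together, if $t=k'$ | $a^2+u^2-l^2$ |

Adding these contributions gives

$$E\ge E_0:=2+a^2+(1-a)^2+u^2+\tfrac78l^2+\mathbf 1_{\{t=k'\}}s^2.\tag{15}$$

If $l=1-a$, we use $a^2+\frac{15}8(1-a)^2\ge\frac{15}{23}$. If $l=s$ and $t=k'$, we use $a^2+(1-a)^2+\frac{15}8s^2\ge\frac12+\frac{15}{72}>\frac{15}{23}$. In the remaining case, $l=s=u$. Therefore

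$$E_0\ge\min\Big\{\tfrac{61}{23}+u^2,\ \tfrac52+\tfrac{15}8u^2\Big\}.\tag{16}$$

If $u>\frac{19}{40}$, both expressions exceed $2.877>\frac{23}8$. Otherwise, one of the alternatives of Lemma 6 holds.

*First alternative.* The query $j$ has level at least $u\ge l$. It differs from all queries in the table, except possibly $h$. If $j\ne h$, it contributes an additional $4(1-2u)^2$. If $j=h$, it is a Jacobian query and contributes at least

$$4\max\{(1-a)^2,(1-2u)^2\}\ge(1-a)^2+3(1-2u)^2.$$

In both cases, $E\ge E_0+3(1-2u)^2$. For $C>0$, the minimum over $u$ of $Cu^2+3(1-2u)^2$ is $3C/(C+12)$. Hence (16) yields

$$E\ge\min\Big\{\tfrac{61}{23}+\tfrac3{13},\ \tfrac52+\tfrac{15}{37}\Big\}>2.88>\tfrac{23}8.$$

*Second alternative.* Here $t=k'$. Put $\bar a=\max(a,1-u)$. If $j=k'$, the queries $k'$ and $k''$ contribute at least $\bar a^2+u^2-l^2$. If $j<k'$, we use $j$ in place of $k''$. The pair then contributes at least $a^2+(1-u)^2-l^2$, which is no smaller because $\min(a,1-u)\ge u$. Thus (15) improves to

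$$E\ge2+\bar a^2+(1-a)^2+u^2+s^2+\tfrac78l^2.$$

If $a\le\frac23$, then $l\ge\frac13$. Both $1-a$ and $u$ are at least $1-\bar a\ge0$, and $\bar a^2+2(1-\bar a)^2\ge\frac23$. Hence

$$E\ge2+\tfrac23+\tfrac19+\tfrac7{72}=\tfrac{23}8.$$

If $a>\frac23$, then $l=1-a$. Using $\bar a\ge a$ and $u\ge a/2$, we obtain

$$E\ge2+\tfrac19+\tfrac54a^2+\tfrac{15}8(1-a)^2.$$

The right-hand side increases for $a\ge\frac35$ and equals $\frac{23}8$ at $a=\frac23$. □

The last two estimates are tight at $a=\frac23$ and $s=u=l=\frac13$, which are the proportions used in Algorithm 2.1.

**Proof of Theorem 2.** Outside an event of probability $O(b^{-3})$, every successful run on the unconstrained problem satisfies

$$W\ge T(L_{\max})\ge\tfrac{23}8\big(1-9\epsilon^2-o(1)\big)b^2>\big(\tfrac{23}8-\eta\big)b^2$$

for large $b$. Increasing $C_\eta$ covers the remaining values of $b$. This proves the first part.

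In (6), queries on the residual and its derivatives involve only $\Phi_1$, and queries on the constraints and their derivatives involve only $\Phi_2$. Write $W=W_1+W_2$ accordingly.

An algorithm for (6) yields a randomized algorithm with effort $W_1$ for the unconstrained problem defined by $\Phi_1$. The latter draws $\Phi_2$ and the errors in the other entries itself. The same holds with the indices exchanged.

Success on (6) implies success on both unconstrained problems. If $W\le(\frac{23}4-\eta)b^2$, then $W_1$ or $W_2$ is at most $(\frac{23}8-\frac\eta2)b^2$. The second part follows from the first by a union bound. □

## 5 Discussion and future work

In the effort model of Section 2, and over the problems satisfying Assumptions 1 and 2, the best asymptotic cost of local refinement is $23/4$ evaluations in full precision. The regularized system of Orban and Siqueira (2019) attains it with a new precision schedule and the update (3). Secant updates, finite differences, extrapolation and randomization cannot lower the constant on the problems of Section 4.

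The result is asymptotic in $b$ and counts evaluations only. Algorithm 2.1 relies on problem-dependent guard bits and does not evaluate the optimality residual at its output. Such a test would add about $4b^2$. The figures of Orban and Siqueira include stopping tests and a global phase, so they are not directly comparable with our constant.

Several questions remain open. We made no attempt to minimize the dimension threshold, and we do not know the optimal constant in small dimension. The random problems have three continuous derivatives and a nonzero residual, so smoother data or zero residuals may allow a lower cost. Finally, the arithmetic in Lemma 7 uses both the quadratic cost and the equal prices of the six evaluations. Other prices may favor other schedules.
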